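# Convex Hulls for Appointment Scheduling with Limits on Consecutive No-shows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the separation problem of distributionally robust appointment scheduling when at least one of any $K$ consecutive appointments, out of $n$, must show up. Its convex hull was known for the two extreme supports, $K=2$ and $K=n+1$. We ask for which $K$ the hull can be described with small integer coefficients in the original partition and attendance variables. For $K\le5$ and for $K=n$, we give complete descriptions with coefficients of absolute value at most 8. For $6\le K\le n-1$, we prove that the largest coefficient in the best integer description is $2^{\Theta(K(n-K))}$ as $n$ grows. We also show that every support with $3\le K\le n$ requires exponentially many inequalities in these variables. The analysis rests on a characterization of the hull by nested network flows.

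*Key words:* appointment scheduling; no-show uncertainty; distributionally robust optimization; valid inequalities; convex hulls; facet coefficients

## 1. Introduction

We consider one server that sees $n$ appointments in a given order, with uncertain attendance and service durations. In the distributionally robust (DR) model of Jiang et al. (2017), the operator knows only means and supports. A belief about attendance is expressed by an integer $K$: no $K$ consecutive appointments are all no-shows. The choice $K=2$ is the most optimistic, and $K=n+1$ imposes no restriction.

The model leads to a separation problem in which an adversary chooses an attendance vector together with a partition of the appointments into intervals. Jiang et al. (2017) strengthen this problem with polynomially many inequalities. They prove that these give the convex hull for $K=2$, and they handle $K=n+1$ by total unimodularity. For intermediate $K$ they use branch and bound, and many of their instances are solved at the root node. The partition constraints and the attendance constraints each form an interval matrix. One might therefore expect further inequalities with small coefficients to complete the description for every $K$.

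In this paper, we ask for which $K$ this is true. We show that it is true up to $K=5$ and, for long sessions, false from $K=6$ to $K=n-1$. Throughout the latter range we determine the number of bits that the coefficients need, up to a constant factor.

### 1.1. Literature Review

Kong et al. (2013) and Mak et al. (2015) study moment-based DR appointment scheduling, and the latter encode the cost of a schedule by interval partitions. Jiang et al. (2017) add no-shows and introduce the set studied here. Later work treats Wasserstein ambiguity (Jiang et al. 2019), partial correlations (Padmanabhan et al. 2021), and supermodular recourse (Long et al. 2024). We are not aware of a description of the hull of Jiang et al. (2017), in its own variables, for any $3\le K\le n$.

Run-length restrictions on a binary sequence alone have well-understood hulls (Lee et al. 2004, Queyranne and Wolsey 2017). The closest analogues of our polytope are hop-constrained path and walk polytopes. Dahl and Gouveia (2004) and Dahl et al. (2004) describe them for small hop limits, and Grötschel and Stephan (2014) classify facets with coefficients $0,\pm1$. General 0/1 polytopes can need very large coefficients (Alon and Vũ 1997, Ziegler 2000), and Qu and Lee (2026) study the same issue for Minkowski sums of staircase simplices. Systems of a few coupled flows can encode arbitrary linear programs (Itai 1978, De Loera and Onn 2006). These results do not determine the coefficients for the particular network that arises here.

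Our proofs borrow systematic sampling (Madow 1949), the cut condition for flows (Gale 1957), projection by Farkas multipliers (Balas and Pulleyblank 1983), and the representation of planar flows by potentials (Hassin 1981).

### 1.2. Contributions of the Paper

Let $\kappa(n,K)$ be the smallest possible bound on the coefficients in an integer description of the hull in the partition and attendance variables (see Section 2.1). Our contributions are the following.

1. For every $K$, we describe the hull by one family of inequalities indexed by nonnegative multipliers (Theorem 1).
2. For $K\le5$ and for $K=n$, we prove that binary multipliers suffice (Theorem 2). This gives explicit hulls for $K=3,4,5$ and $K=n$.
3. For $6\le K\le n-1$, we prove lower and upper bounds on $\log\kappa(n,K)$ of the same order (Theorem 3).

The table collects the results.

| Support | Number of inequalities | $\kappa(n,K)$ |
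|---|---|---|
| $K=2$ or $K=n+1$ (known) | polynomial | $1$ |
| $K=3$ or $K=n$, with $n\ge3$ | at least $2^{n-2}-1$ | $1$ |
| $K=4,5$, with $K\le n$ | at least $2^{n-2}-1$ | at most $8$ |
| $6\le K\le n-1$ | at least $2^{n-2}-1$ | $2^{\Theta(K(n-K))}$ as $n\to\infty$ |

### 1.3. Structure of the Paper

Section 2 defines the polytope. Section 3 derives the inequalities for general $K$. Sections 4 and 5 treat small and large coefficients, respectively, and Section 6 concludes. All proofs are in the e-companion (EC).

**Notation:** We write $[k,j]=\{k,\dots,j\}$ and $c^+=\max\{c,0\}$ for a number $c$. Empty sums are zero. Throughout, $2\le K\le n+1$ and $m=n-K+1$.

## 2. Formulation of the Separation Polytope

### 2.1. Blocks, No-shows, and Service Durations

Let $q_i=1$ if appointment $i$ shows up and $q_i=0$ otherwise. The *windows* are $W_a=[a,a+K-1]$ for $a=1,\dots,m$. The no-show support is
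$$D_q^{(K)}=\Big\{q\in\{0,1\}^n:\ \sum_{i\in W_a}q_i\ge1,\ \forall a=1,\dots,m\Big\}.$$
A *block* is an interval $B=[k,j]$ with $1\le k\le j\le n+1$. The index $n+1$ is a dummy that carries no attendance or duration variables, and sums of such variables skip it.

Let $F$ be the set of vectors $(t,q,s,p,o)$ in which $t=(t_B)$ is the incidence vector of a partition of $[1,n+1]$ into blocks, $q\in D_q^{(K)}$, $s_i^{\rm L}\le s_i\le s_i^{\rm U}$, and
$$p_{iB}=q_it_B,\qquad o_{iB}=q_is_it_B\qquad\forall B,\ \forall i\in B.$$
The separation problem of Jiang et al. (2017, formulation (19)) maximizes a linear function over $F$. Define
$$P=\operatorname{conv}\{(t,p):(t,q,s,p,o)\in F\}.$$
The next lemma shows that $\operatorname{conv}(F)$ depends on $K$ only through $P$. Its constraints are due to Jiang et al. (2017), and its case $K=2$ is contained in their Theorem 1.

**Lemma 1.** *The set $\operatorname{conv}(F)$ is described by $(t,p)\in P$ and*
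$$q_i=\sum_{B\ni i}p_{iB},\qquad s_i^{\rm L}p_{iB}\le o_{iB}\le s_i^{\rm U}p_{iB},\qquad s_i^{\rm L}(1-q_i)\le s_i-\sum_{B\ni i}o_{iB}\le s_i^{\rm U}(1-q_i).$$

We define $\kappa(n,K)$ as the least integer $\kappa$ such that $P$ is the solution set of finitely many linear inequalities in $(t,p)$ whose coefficients are integers of absolute value at most $\kappa$.

### 2.2. Windows and the Block Network

The polytope $P$ lies in the polytope $P^0$ given by
$$\sum_{B\ni i}t_B=1\quad\forall i=1,\dots,n+1,\qquad t_B\ge0,\qquad 0\le p_{iB}\le t_B,\tag{1a}$$
$$\sum_{i\in W_a}p_{iB}\ge t_B\qquad\text{whenever }W_a\subseteq B.\tag{1b}$$
We view $B=[k,j]$ as an arc from node $B^-=k-1$ to node $B^+=j$, and call these nodes its *ends*. By (1a), $t$ is a unit flow from node $0$ to node $n+1$. Its throughput at node $v$ is $\tau_v=\sum_{B:B^+=v}t_B$.

Window $W_a$ *straddles* node $v$ if it contains both $v$ and $v+1$, that is, if $a\le v\le a+K-2$. We then call $(a,v)$ a *row*. A block is *inner* to $W_a$ if $W_a$ straddles both of its ends. The indices $a$ for which this holds form a possibly empty interval $I(B)$. For a row $(a,v)$, let $\mathcal O(a,v)$ be the set of blocks that have $v$ as an end and are not inner to $W_a$.

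For $(t,p)\in P^0$, put
$$\delta_{aB}=\Big(t_B-\sum_{i\in B\cap W_a}p_{iB}\Big)^+,\qquad \beta_B=\Big(t_B-\sum_{i\in B}p_{iB}\Big)^+ .$$
If $(t,p)$ is the mean of a random integer point of $P$, these are lower bounds on the probability that $B$ is used and nobody shows up in $B\cap W_a$ or in $B$, respectively.

## 3. Valid Inequalities for General No-show Supports

### 3.1. A Nested Flow Characterization

We introduce a variable $g_{aB}$ for each block $B$ and each $a\in I(B)$. It represents the probability that $B$ is used and nobody shows up from appointment $a$ to the end of $B$. Consider the system
$$0\le g_{aB}\le\beta_B\quad\forall a\in I(B),\qquad g_{aB}\le g_{a+1,B}\quad\text{whenever }a,a+1\in I(B),\tag{2a}$$
$$(Ag)_{av}:=\sum_{B:\,a\in I(B),\,B^+=v}g_{aB}-\sum_{B:\,a\in I(B),\,B^-=v}g_{aB}\ \le\ b_{av}\qquad\text{for all rows }(a,v),\tag{2b}$$
where
$$b_{av}=\tau_v-\sum_{B\in\mathcal O(a,v)}\delta_{aB}-\sum_{B:\,a\in I(B),\,B^-=v}\beta_B.\tag{3}$$
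Each window thus carries a flow on the $K-1$ nodes that it straddles, and the flows of successive windows are nested.

**Proposition 1.** *A point $(t,p)\in P^0$ belongs to $P$ if and only if system (2) is feasible.*

### 3.2. Projection onto the Original Variables

For a vector $y\ge0$ indexed by the rows, define
$$\phi_B(y)=\min_{r\in\mathbb Z}\Big\{\sum_{a\in I(B),\,a\le r}y_{a,B^-}+\sum_{a\in I(B),\,a>r}y_{a,B^+}\Big\}.\tag{4}$$

**Theorem 1.** *The polytope $P$ consists of the points of $P^0$ that satisfy, for every $y\ge0$,*
$$\sum_{(a,v)}y_{av}\sum_{B\in\mathcal O(a,v)}\delta_{aB}+\sum_B\phi_B(y)\,\beta_B\ \le\ \sum_{(a,v)}y_{av}\tau_v.\tag{5}$$

The positive parts in (5) have nonnegative weights. Hence (5) is equivalent to the linear inequalities obtained by replacing each positive part, in all possible ways, by its argument or by zero. Lemma 1, Proposition 1, and Theorem 1 are proved in EC.1.

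## 4. Convex Hulls with Small Coefficients

In this section, we identify the supports for which binary multipliers are enough. If $K=n+1$, there are no rows and $P=P^0$.

**Case 1. (Uncoupled Windows)** If $K\le3$ or $K=n$, no block is inner to two windows, so system (2) splits into one flow problem per window. Let $S$ be a set of nodes straddled by $W_a$. Let $\mathcal B(a,S)$ consist of the blocks that have an end in $S$ and no end outside $S$ that is straddled by $W_a$. For the indicator vector of the rows $(a,v)$, $v\in S$, inequality (5) becomes
$$\sum_{B\in\mathcal B(a,S)}\Big(t_B-\sum_{i\in B\cap W_a}p_{iB}\Big)^+\le\sum_{v\in S}\tau_v.\tag{6}$$
For $K=2$, this is inequality (21) of Jiang et al. (2017).

**Case 2. (Short Coupled Windows)** If $K=4$ or $K=5$, the nesting constraints couple the windows. We show that (2) can nevertheless be rewritten as a system of difference constraints, and that a suitable negative cycle yields a binary multiplier.

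**Theorem 2.** *Let $K\le n$.*

*(i) If $K\le3$ or $K=n$, then $P$ is described by (1) and the inequalities (6), and $\kappa(n,K)=1$.*

*(ii) If $K\in\{4,5\}$, then $P$ is described by (1) and the inequalities (5) with binary $y$, and $\kappa(n,K)\le2(K-1)\le8$.*

**Remark 1.** For $K\in\{4,5\}$, the digraph built in the proof has $O(n)$ vertices and arcs. Exact separation over $P$ therefore takes $O(n^3)$ arithmetic operations, which is linear in the number of variables: check (1), compute $\beta$ and $b$, and run the Bellman–Ford algorithm.

For $K\ge3$ these descriptions have exponentially many linear inequalities. This cannot be avoided.

**Proposition 2.** *If $3\le K\le n$, every linear description of $P$ has at least $2^{n-2}-1$ inequalities.*

Thus, for large $n$, no polynomial family completes the inequalities of Jiang et al. (2017) for any intermediate $K$. Theorem 2 and Proposition 2 are proved in EC.2.

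## 5. Convex Hulls with Large Coefficients

Our change of variables for $K=5$ comes from a planar drawing of the complete graph on the four nodes of a window. For $K=6$ a window has five nodes, and no such drawing exists. The next theorem shows that bounded coefficients are lost at the same point.

**Theorem 3.** *If $6\le K\le n-1$, then*
$$\frac{K(n-K)}{500}-2\ \le\ \log_2\kappa(n,K)\ \le\ (K-1)(n-K+1).$$

Hence $\kappa(n,K)=2^{\Theta(n)}$ for each fixed $K\ge6$ and for $K=n-1$, while $\kappa(n,\lfloor n/2\rfloor)=2^{\Theta(n^2)}$.

For the lower bound, a valid inequality with large coefficients is not enough, because it could be redundant. We use the following criterion. If $r<r'$ both attain the minimum in (4) for a block $B$, we call
$$\sum_{a\in I(B),\ r<a\le r'}\big(z_{a,B^-}-z_{a,B^+}\big)=0\tag{7}$$
a *tie equation* of $y$, in the unknown vector $z$. We say that $y$ *forces the ratio* $N$ if there are rows $e,f$ with $y_e>0$ and the following property: every real vector $z$ that vanishes wherever $y$ does and satisfies all tie equations of $y$ has $z_f=Nz_e$.

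**Lemma 2.** *If some $y\ge0$ forces a positive integer ratio $N$, then $\kappa(n,K)\ge N/2$.*

We give two constructions. The first doubles a multiplier once every six windows. The second fits a number of doublings proportional to $K$ into every twelve windows.

**Proposition 3.** *If $6\le K\le n-4$, some $y\ge0$ forces the ratio $2^H$, where $H=\lfloor(n-K+2)/6\rfloor$.*

**Proposition 4.** *If $42\le K\le n-1$, some $y\ge0$ forces the ratio $2^{HJ}$, where $H=\lfloor(K-30)/12\rfloor$ and $J=\lceil(n-K)/12\rceil$.*

The proofs for this section are in EC.3.

**Remark 2.** Substituting $q_i=\sum_Bp_{iB}$, $s=s^{\rm L}$, and $o_{iB}=s_i^{\rm L}p_{iB}$ turns a description of $\operatorname{conv}(F)$ into one of $P$. For integer $s^{\rm L}$, every integer description of $\operatorname{conv}(F)$ therefore has a coefficient of absolute value at least $\kappa(n,K)/(2+\max_is_i^{\rm L})$.

**Remark 3.** Our lower bounds concern the full hull in the original variables. They do not imply computational hardness. Linear optimization over $P$ is a dynamic program that tracks the current block and run of no-shows, so standard arguments give compact formulations with additional variables (Martin et al. 1990).

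## 6. Conclusions

We classified the no-show supports $D_q^{(K)}$ by the complexity of the associated convex hull in its original variables. For long sessions, the two extreme supports are the only ones with polynomially many inequalities. Small coefficients suffice also for $K=3,4,5$ and $K=n$. Every remaining support needs coefficients with $\Theta(K(n-K))$ bits.

We did not optimize the constants $8$ and $1/500$. Future work could identify which binary multipliers give facets and test the separation routine of Remark 1 within a decomposition algorithm.

---

# E-Companion: Proofs

## EC.1. Proofs for General No-show Supports

### EC.1.1. Proof of Lemma 1

The constraints hold on $F$ and hence on its hull. Conversely, let a point satisfy them. Choose a random partition and a random attendance vector in $D_q^{(K)}$ whose mean is $(t,p)$.

If appointment $i$ shows up and lies in block $B$, give it duration $o_{iB}/p_{iB}$. If it does not show up, give it duration $(s_i-\sum_Bo_{iB})/(1-q_i)$. These values lie between $s_i^{\rm L}$ and $s_i^{\rm U}$. A zero denominator comes with a zero numerator and an event of probability zero. We obtain a random element of $F$ whose mean is the given point. □

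### EC.1.2. Proof of Proposition 1

*Necessity.* Let $(t,p)$ be the mean of a random integer point of $P$. Let $\hat\beta_B\ge\beta_B$ be the probability that $B$ is used and nobody in $B$ shows up. For $a\in I(B)$, let $\hat g_{aB}\le\hat\beta_B$ be the probability that $B$ is used and nobody in $[a,B^+]$ shows up. This is nondecreasing in $a$.

Fix a row $(a,v)$. The event that a block of the partition ends at $v$ has probability $\tau_v$. We split it into two parts.

- The part in which nobody in $[a,v]$ shows up receives, from each block $B$ ending at $v$, probability $\hat g_{aB}$ if $B$ is inner to $W_a$ and at least $\delta_{aB}$ otherwise.
- The part in which somebody in $[a,v]$ shows up receives, from each block $B$ starting at $v$, at least $\hat\beta_B-\hat g_{aB}$ if $B$ is inner to $W_a$. It receives at least $\delta_{aB}$ otherwise, because $B$ then contains the rest of $W_a$ and somebody in $W_a$ must show up.

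These contributions sum to at most $\tau_v$. Put $g_{aB}=\min\{\hat g_{aB},\beta_B\}$. Then (2a) holds. Moreover, $g_{aB}\le\hat g_{aB}$ and $\beta_B-g_{aB}\le\hat\beta_B-\hat g_{aB}$, which gives (2b).

*Sufficiency.* Let $g$ satisfy (2). We build a random integer point in three steps. All sets below are finite unions of intervals.

**Step 1: Attendance within a block.** For each $B$ with $t_B>0$, let $\Omega_B$ be a circle of length $t_B$. Lay arcs of lengths $p_{iB}$ end to end around it, in the order of $i$, and let appointment $i$ show up on its own arc.

The set $Z_{aB}$ on which nobody in $B\cap W_a$ shows up has measure exactly $\delta_{aB}$. The set $Z_B$ on which nobody in $B$ shows up has measure $\beta_B$. By (2a), we can choose sets $G_{aB}\subseteq Z_B$ of measure $g_{aB}$ that increase with $a\in I(B)$.

**Step 2: Coupling at a node.** Fix $v\in[1,n]$. The disjoint union of the circles of blocks ending at $v$ has measure $\tau_v$, as does that of blocks starting at $v$. For each row $(a,v)$, define a subset $\mathrm{In}_{av}$ of the first union and a subset $\mathrm{Out}_{av}$ of the second:

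- On a block that is not inner to $W_a$, the set is $Z_{aB}$ in either case.
- On an inner block, $\mathrm{In}_{av}$ is $G_{aB}$ and $\mathrm{Out}_{av}$ is $Z_B\setminus G_{aB}$.

The sets $\mathrm{In}_{av}$ increase with $a$. Indeed, for a block ending at $v$, the inner windows come first, and the later sets $Z_{aB}$ increase and contain $Z_B$. The sets $\mathrm{Out}_{av}$ decrease with $a$. Indeed, for a block starting at $v$, the inner windows come last, and the earlier sets $Z_{aB}$ decrease and contain $Z_B$.

Rearrange the first union as an interval of length $\tau_v$ in which every $\mathrm{In}_{av}$ is an initial segment. Rearrange the second so that every $\mathrm{Out}_{av}$ is a final segment, and identify the two intervals. Row (2b) says that the measures of $\mathrm{In}_{av}$ and $\mathrm{Out}_{av}$ sum to at most $\tau_v$. These two sets are therefore disjoint, up to a null set, for every $a$.

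**Step 3: Joining the blocks.** Choose a uniform point in the circles of blocks starting at node $0$, and follow the identifications to node $n+1$. This gives a random partition and attendance vector with mean $(t,p)$.

Suppose that nobody in $W_a$ shows up. If one block contains $W_a$, this is a null event by (1b). Otherwise let $B_0,\dots,B_r$, with $r\ge1$, be the blocks that meet $W_a$. The point of $B_0$ lies in In, so the point of $B_1$ is not in Out. If $r>1$, then $B_1$ is inner and its point lies in $Z_{B_1}$. It therefore lies in $G_{aB_1}$, which is part of In at the next node.

Continuing in this way, we find that the point of $B_r$ is not in Out. But $B_r$ is not inner and its point lies in $Z_{aB_r}$, a contradiction. Hence $q\in D_q^{(K)}$ almost surely. □

### EC.1.3. Proof of Theorem 1

Let $G$ be the polytope (2a), and define
$$\Psi(y)=\max_{g\in G}\ y^{\mathsf T}(b-Ag).$$
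By Farkas' lemma, (2) is feasible if and only if $\Psi(y)\ge0$ for all $y\ge0$.

The polytope $G$ is a product of simplices, one for each block. The vertices for block $B$ are indexed by $r$, with $g_{aB}=0$ for $a\le r$ and $g_{aB}=\beta_B$ for $a>r$. Hence
$$\Psi(y)=y^{\mathsf T}b+\sum_B\beta_B\max_r\sum_{a\in I(B),\,a>r}\big(y_{a,B^-}-y_{a,B^+}\big).$$
By (3) and (4), this equals the right-hand side of (5) minus its left-hand side. Proposition 1 completes the proof. □

## EC.2. Proofs for Small Coefficients

### EC.2.1. Proof of Theorem 2

We first bound the coefficients. For binary $y$, each window that straddles an end of $B$ contributes at most 1 to the total weight of the positive parts involving $B$. There are at most $2(K-1)$ such windows. The coefficient of $t_B$ on the right-hand side of (5) lies between $0$ and $K-1$. All net coefficients therefore have absolute value at most $2(K-1)$. When only one window is involved, the same count gives the bound 1.

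It remains to prove completeness. We use the following consequence of the definition of $\Psi$.

(∗) If a nonnegative combination of the constraints (2), with weights $y$ on the rows (2b), reads $0\le c$ for a constant $c<0$, then $\Psi(y)<0$.

We also use the standard correspondence between a difference constraint $\sigma_j-\sigma_i+c\ge0$ and an arc $i\to j$ of length $c$. An infeasible system of such constraints has a simple cycle of negative length.

**When $K\le3$ or $K=n$.** Each $I(B)$ has at most one element, so $\Psi$ is a sum over windows of the terms
$$\sum_vb_{av}y_{av}+\sum_{B:\,a\in I(B)}\beta_B\big(y_{a,B^-}-y_{a,B^+}\big)^+.$$
Each term is the integral over $\theta>0$ of its value at the indicator vector of $\{v:y_{av}>\theta\}$. Thus (6) implies $\Psi(y)\ge0$ for all $y\ge0$.

In the remaining cases, we number the nodes straddled by a window $0,1,\dots,K-2$. We write $g_{ij}$, $\beta_{ij}$, and $b_i$ for the quantities of that window. A prime refers to the preceding window.

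**When $K=4$.** The rows of a window are
$$-g_{01}-g_{02}\le b_0,\qquad g_{01}-g_{12}\le b_1,\qquad g_{12}+g_{02}\le b_2,$$
and its only nesting constraint with the preceding window is $g'_{12}\le g_{01}$. Replace each $g_{02}$ by its negative, and express the bounds relative to one extra variable that represents zero. All constraints become difference constraints. If they are infeasible, a simple negative cycle uses each row at most once, and (∗) gives a binary $y$ with $\Psi(y)<0$.

**When $K=5$.** Suppose that $\Psi(y)\ge0$ for all binary $y$ but that (2) is infeasible. We derive a contradiction in four steps.

**Step 1: Eliminating three arcs.** In each window, put
$$h_1=g_{12}+g_{13}+b_1,\qquad h_2=g_{23}-g_{12}+b_2,\qquad h_3=b_3-g_{13}-g_{23}.$$
Row $j\ge1$ reads $g_{0j}\le h_j$, and row 0 reads $b_0+g_{01}+g_{02}+g_{03}\ge0$. The nesting constraints are $g'_{12}\le g_{01}$, $g'_{13}\le g_{02}$, and $g'_{23}\le g_{12}$.

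The only upper bounds on $g_{0j}$ are $\beta_{0j}$ and $h_j$, so we may set $g_{0j}=\min\{\beta_{0j},h_j\}$. What remains are the bounds on $g_{12},g_{13},g_{23}$ and
$$\begin{aligned}
&(\mathrm A_j)\quad h_j\ge0&&j=1,2,3,\\
&(\mathrm B_S)\quad b_0+\sum_{j\in S}h_j+\sum_{j\notin S}\beta_{0j}\ge0&&S\subseteq\{1,2,3\},\\
&(\mathrm C_1)\ \ h_1\ge g'_{12},\qquad(\mathrm C_2)\ \ h_2\ge g'_{13},\qquad(\mathrm C_3)\ \ g_{12}\ge g'_{23}.
\end{aligned}$$
The constraints $\mathrm C_j$ are absent in the first window. Each of these inequalities is a sum of constraints of (2):

- $\mathrm A_j$ uses row $j$.
- $\mathrm B_S$ uses row 0 and the rows in $S$.
- $\mathrm C_1$ and $\mathrm C_2$ use rows 1 and 2, respectively.
- $\mathrm C_3$ and the bounds use no row.

The left-hand sides of $\mathrm B_\emptyset$ and $\mathrm B_{123}$ are constants. They are the values of $\Psi$ at the indicator of row 0 and at the indicator of all four rows of the window. They are therefore nonnegative, and we drop these two constraints.

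**Step 2: Passing to difference constraints.** Window by window, introduce potentials with
$$g_{12}=\psi_3-\psi_0,\qquad g_{13}=\psi_1-\psi_3,\qquad g_{23}=\psi_3-\psi_2,\qquad\psi_0=-\psi'_3.$$
The last equation only fixes the free additive constant, and it is omitted in the first window. Then
$$h_1=\psi_1-\psi_0+b_1,\qquad h_2=\psi_0-\psi_2+b_2,\qquad h_3=\psi_2-\psi_1+b_3,$$
and $\mathrm C_1,\mathrm C_2,\mathrm C_3$ become
$$\psi_1+\psi'_0+b_1\ge0,\qquad-\psi_2-\psi'_1+b_2\ge0,\qquad\psi_3+\psi'_2\ge0.$$
After multiplying the potentials of window $a$ by $(-1)^a$, all constraints are difference constraints. The resulting digraph has vertices $0,1,2,3$ for each window, with vertex $0$ identified with vertex $3'$. For even $a$ the arcs are as follows, and for odd $a$ they are reversed.

| Constraint | Arc | Constraint | Arc | Constraint | Arc |
|---|---|---|---|---|---|
| $\mathrm A_1,\mathrm B_1$ | $0\to1$ | $\mathrm B_{23}$ | $1\to0$ | $\mathrm C_1$ | $0'\to1$ |
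| $\mathrm A_2,\mathrm B_2$ | $2\to0$ | $\mathrm B_{13}$ | $0\to2$ | $\mathrm C_2$ | $2\to1'$ |
| $\mathrm A_3,\mathrm B_3$ | $1\to2$ | $\mathrm B_{12}$ | $2\to1$ | $\mathrm C_3$ | $2'\to3$ |

In addition, the bounds join vertex 3 to each of $0,1,2$ in both directions.

**Step 3: Choosing a cycle.** Take a simple negative cycle with the fewest arcs. We claim that it has at most one B-arc in each window.

Two such arcs $\mathrm B_S,\mathrm B_{S'}$ would share a vertex and so be consecutive. By the table, either $S\cap S'=\emptyset$ or $S\cup S'=\{1,2,3\}$. The sum of $\mathrm B_S$ and $\mathrm B_{S'}$ equals the sum of $\mathrm B_{S\cap S'}$ and $\mathrm B_{S\cup S'}$, and at least one of the latter two is a nonnegative constant. If both are, the two arcs form the whole cycle and its length is nonnegative. Otherwise we can replace them by a single arc without increasing the length. Both outcomes contradict the choice of the cycle.

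Let $y$ count how often the cycle uses each row. By (∗), $\Psi(y)<0$.

**Step 4: Counting the rows.** Fix a window, and let $(y_0,y_1,y_2,y_3)$ be its counts. By reversing the whole digraph if necessary, we may use the orientation in the table. Let $E$ be the set of vertices of earlier windows other than vertex $0=3'$. The only arcs between $E$ and its complement are $\mathrm C_1$, $\mathrm C_2$, $\mathrm C_3$, and arcs incident to vertex 0.

Step 3 gives $y_0\le1$. Also $y_3\le1$, because $\mathrm A_3$ shares a head or a tail with each B-arc that uses row 3.

All arcs that use row 1, except $\mathrm B_{13}$, have head 1. If $y_1\ge2$, the cycle therefore contains $\mathrm B_{13}$. It also contains $\mathrm C_1$, since $\mathrm A_1$ has the same tail as $\mathrm B_{13}$. The cycle thus visits $E$. It cannot enter $E$ from vertex 0, so it contains $\mathrm C_2$. The counts are then $(1,2,1,1)$.

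All arcs that use row 2, except $\mathrm B_{23}$, have tail 2. If $y_2\ge2$, the cycle therefore contains $\mathrm B_{23}$. It also contains $\mathrm C_2$, since $\mathrm A_2$ has the same head as $\mathrm B_{23}$. Suppose that it omits $\mathrm C_1$. Vertex 0 is entered from vertex 1, so the cycle leaves $E$ exactly once, by $\mathrm C_3$, and enters $E$ exactly once, by $\mathrm C_2$. Now consider the arc by which it leaves vertex 0.

- It cannot lead to $E$ or to vertex 3, by what we just showed.
- It cannot lead to vertex 1, which would close a cycle of two arcs.
- It cannot lead to vertex 2, which would require a second B-arc.
- It cannot lead elsewhere, because the only other arc at vertex 0 is $\mathrm C_1$ of the next window, and that arc points into vertex 0.

Hence the cycle contains $\mathrm C_1$, and the counts are $(1,1,2,1)$.

In every window, therefore, $y$ is either binary or the all-ones vector plus a unit vector. Subtract the all-ones vector in each window of the second kind. The rows of $A$ in one window sum to zero, so each subtraction lowers $\Psi$ by $b_0+b_1+b_2+b_3\ge0$. We obtain a binary vector with $\Psi<0$, which is the desired contradiction. □

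### EC.2.2. Proof of Proposition 2

We define an affine family of points, with all coordinates multiplied by $n-2$. For $k=1,\dots,n-2$, give weight 1 to the partition into $[1,k-1]$, $[k,n-1]$, and $[n,n+1]$, where the first block is absent if $k=1$. This defines $t$, and no other partition is supported on these blocks.

Put $p_{iB}=t_B$ for $i<m$ and $p_{iB}=0$ for $m\le i\le n-3$. For parameters $\xi_k$ with $|\xi_k|<1/2$, put
$$p_{n-2,[k,n-1]}=\tfrac12,\qquad p_{n-1,[k,n-1]}=\tfrac12-\xi_k,\qquad p_{n,[n,n+1]}=\tfrac14.$$
Every window except the last starts with an appointment that always shows up. The last window needs one of $n-2,n-1,n$ to show up. In partition $k$, the least possible weight on which both $n-2$ and $n-1$ are absent is $\xi_k^+$. The weight $1/4$ on which $n$ shows up can be placed freely. Hence the point lies in $P$ exactly when $\sum_k\xi_k^+\le1/4$.

This region has a facet $\sum_{k\in S}\xi_k\le1/4$ for each nonempty $S\subseteq[1,n-2]$. Indeed, that inequality is the only tight one at the point with $\xi_k=1/(4|S|)$ on $S$ and $\xi_k=-1/4$ elsewhere. A description of $P$ must supply a different inequality for each of these $2^{n-2}-1$ facets. □

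## EC.3. Proofs for Large Coefficients

### EC.3.1. Proof of Lemma 2

**Step 1: A face of the set of feasible right-hand sides.** Set $\beta_B=1$ for every block with $I(B)\ne\emptyset$, and regard $b$ in (2) as a free parameter. The system is feasible exactly for $b$ in the polyhedron
$$\mathcal K=\{Ag+\zeta:\ g\in G,\ \zeta\ge0\}.$$
Let $\Gamma$ be the face of $\mathcal K$ that minimizes $y^{\mathsf T}b$. It is obtained by letting $g$ mix, in each block, the vertices $r$ that attain (4), and letting $\zeta$ vary on the rows where $y$ vanishes.

A linear function $z^{\mathsf T}b$ is therefore constant on $\Gamma$ exactly when $z$ vanishes wherever $y$ does and satisfies the tie equations. By hypothesis, $N\chi_e-\chi_f$ is orthogonal to all such $z$, where $\chi$ denotes a unit vector. This direction is thus parallel to $\Gamma$. For $b^0$ in the relative interior of $\Gamma$ and all small $\varepsilon>0$,
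$$b^0\pm\varepsilon(N\chi_e-\chi_f)\in\mathcal K,\qquad b^0-\varepsilon\chi_e\notin\mathcal K.\tag{EC.1}$$

**Step 2: Realizing all $b$ near $b^0$.** Let $M$ be large. Give each block with $I(B)\neq\emptyset$ the values $t_B=1$ and $p_{iB}=0$. For $v=1,\dots,n-1$, the blocks $L_v=[1,v]$ and $R_v=[v+1,n+1]$ are inner to no window. Choose $t_{L_v}$ and $t_{R_v}$ so that the inflow and outflow at $v$ both equal $M$. All other blocks get zero. Put
$$p_{iL_v}=\begin{cases}t_{L_v}&i\le v-K+1,\\ M/K+\theta_{iv}&\text{otherwise,}\end{cases}\qquad p_{iR_v}=\begin{cases}M/K&i\le v+K-1,\\ t_{R_v}&\text{otherwise.}\end{cases}$$
Here $\theta_{iv}$ is a parameter if $(i,v)$ is a row, and zero otherwise.

For bounded $\theta$ and large $M$, we have $0\le p\le t$ and (1b). Moreover, $\delta_{aL_v}$ and $\delta_{aR_v}$ are positive for every row $(a,v)$. Exactly $K$ terms $M/K$ occur in these two quantities together, and exactly $v-a$ blocks inner to $W_a$ end at $v$. Substitution in (3) gives
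$$b_{av}=v-a+\sum_{i=a}^v\theta_{iv}.$$
This triangular system determines $\theta$ from any target $b$, independently of $M$. Fix $M$ large enough for all $b$ near $b^0$, and divide $(t,p)$ by the flow value $\Theta=\sum_vt_{L_v}$. We obtain an affine map $b\mapsto w(b)\in P^0$. By Proposition 1 and scaling, $w(b)\in P$ if and only if $b\in\mathcal K$.

To raise $b_{av}$ alone by one unit, we raise $\theta_{av}$ by one and, if $(a-1,v)$ is a row, lower $\theta_{a-1,v}$ by one. This moves $w(b)$ by $\Delta_{av}/\Theta$, where $\Delta_{av}$ has at most two nonzero entries, each $\pm1$.

**Step 3: A large coefficient.** Take any finite integer description of $P$. By (EC.1), one of its inequalities $c^{\mathsf T}w\le c_0$ is violated by $w(b^0-\varepsilon\chi_e)$ for a sequence $\varepsilon\downarrow0$. It is then tight at $w(b^0)$, and $c^{\mathsf T}\Delta_e$ is a nonzero integer.

The inequality holds at both points $w(b^0\pm\varepsilon(N\chi_e-\chi_f))$, so $c^{\mathsf T}\Delta_f=Nc^{\mathsf T}\Delta_e$. Hence $|c^{\mathsf T}\Delta_f|\ge N$, and some entry of $c$ has absolute value at least $N/2$. □

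In the next two proofs we write $d_{aB}=y_{a,B^-}-y_{a,B^+}$. An index $r$ attains (4) exactly when it minimizes the partial sum $\sum_{a\in I(B),\,a\le r}d_{aB}$.

### EC.3.2. Proof of Proposition 3

Write $U_v$, $V_v$, and $X_v$ for the entries in rows $(v-1,v)$, $(v-2,v)$, and $(v-3,v)$. For $h=0,\dots,H-1$ and $c=6h+3$, set the following entries of $y$:
$$V_c=V_{c+1}=V_{c+2}=V_{c+3}=U_{c+2}=X_{c+5}=2^h,\qquad V_{c+4}=2^{h+1}.$$
They lie in windows $6h+1,\dots,6h+5$, which exist because $6H-1\le m$. Put $y_{av}=2^H(v-a)$ in all rows with $v-a\ge5$. All other entries are zero.

Consider a block in the table below. Its inner windows with $a<B^+-4$ come first and have $d_{aB}<0$. The table lists the remaining differences, for $a=B^+-4,\dots,B^-$. Any listed entry whose window does not exist is zero.

| Ends of $B$ | $d_{aB}/2^h$ | Tie equation |
|---|---|---|
| $c,\ c+1$ | $0,1,-1,0$ | $V_c=V_{c+1}$ |
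| $c,\ c+2$ | $1,0,-1$ | $V_c=V_{c+2}$ |
| $c+1,\ c+3$ | $1,0,-1$ | $V_{c+1}=V_{c+3}$ |
| $c+3,\ c+5$ | $1,-1,0$ | $V_{c+3}=X_{c+5}$ |
| $c+2,\ c+5$ | $1,-1$ | $U_{c+2}=X_{c+5}$ |
| $c+2,\ c+4$ | $1,1,-2$ | $V_{c+2}+U_{c+2}=V_{c+4}$ |
| $c+4,\ c+6$, if $h<H-1$ | $2,0,-2$ | $V_{c+4}=V_{c+6}$ |

Each listed sequence has nonnegative partial sums and total zero. The minimum is therefore attained both just before and just after the sequence. This gives the stated equation for any $z$ that vanishes wherever $y$ does.

The first six equations imply $V_{c+4}=2V_c$, and the seventh passes this value to the next $h$. Thus $V_{6H+1}=2^HV_3$. □

### EC.3.3. Proof of Proposition 4

The construction has stages $j=0,\dots,J-1$. Stage $j$ uses windows $12j+1$ and $12j+2$, which exist because $12(J-1)+2\le m$. The windows $12j$ with $1\le j\le J-1$ serve as *separators*.

**Step 1: Defining $y$.** Let $\mathsf X_h=(2^h,0)$, $\mathsf Y_h=(0,2^h)$, and $\mathsf Z_h=(2^h,2^h)$. Consider the list of $L=3H+2$ points
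$$\mathsf X_0,\mathsf Y_0,\mathsf Z_0,\ \dots,\ \mathsf X_{H-1},\mathsf Y_{H-1},\mathsf Z_{H-1},\ \mathsf X_H,\mathsf Y_H.$$
Assign *slots* $0,1,\dots,L-1$ by taking points alternately from the front and the back of the list. Then $\mathsf X_0$ has slot 0 and $\mathsf Y_H$ has slot 1. Points at most two places apart in the list have slots at most four apart.

Let $c_j=12(j+1)+2L$. In stage $j$, slot $i$ has a *left node* $c_j+1-2i$ and a *right node* $c_j+10+2i$. At both nodes $v$, set $(y_{12j+1,v},\,y_{12j+2,v})$ equal to $2^{Hj}$ times the point in that slot.

The nodes of stage $j$ lie between $12j+15$ and $12j+20+4L$. Since $K\ge4L+22$, they are straddled by every existing window with index in $[12j,12j+12]$.

Let $\Lambda$ exceed the sum of all entries defined so far. In the separators, put
$$y_{12j,v}=\Lambda\big(|v-c_j-\tfrac12|-\tfrac12\big).$$
All other entries are zero. For a block inner to separator $12j$,
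$$d_{12j,B}\le-\Lambda\ \text{ if }B^-+B^+>2c_j+1,\qquad d_{12j,B}\ge\Lambda\ \text{ if }B^-+B^+<2c_j+1.\tag{EC.2}$$

**Step 2: Doubling within a stage.** Take a block from the left node of slot $i$ to the right node of slot $i'$ in stage $j$, where $|i-i'|\le4$. Its ends sum to $2c_j+11+2(i'-i)$, which lies strictly between $2c_j+1$ and $2c_{j+1}+1$.

By (EC.2), the separators in $I(B)$ before the stage have differences at most $-\Lambda$, and those after it have differences at least $\Lambda$. The nearest separator on each side, when there is one, belongs to $I(B)$. By the choice of $\Lambda$, the minimum partial sum is attained between these two separators. In that range only the two windows of stage $j$ contribute, so we can read off ties from those two windows alone.

For $i=i'$ the two differences are $(0,0)$. The tie equations then force $z$ to have the same two entries at the left and right nodes of each point. Denote these entries by superscripts 1 and 2. For $z$ vanishing wherever $y$ does, we also obtain the following ties.

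| Left node of | Right node of | Differences divided by $2^{Hj+h}$ | Tie equation |
|---|---|---|---|
| $\mathsf X_h$ | $\mathsf Y_h$ | $1,-1$ | $\mathsf X_h^1=\mathsf Y_h^2$ |
| $\mathsf Y_h$ | $\mathsf Z_h$ | $-1,0$ | $\mathsf Y_h^2=\mathsf Z_h^2$ |
| $\mathsf Z_h$ | $\mathsf X_h$ | $0,1$ | $\mathsf Z_h^1=\mathsf X_h^1$ |
| $\mathsf X_{h+1}$ | $\mathsf Z_h$ | $1,-1$ | $\mathsf X_{h+1}^1=\mathsf Z_h^1+\mathsf Z_h^2$ |

The first line holds for $h\le H$ and the others for $h<H$. They give $\mathsf X^1_{h+1}=2\mathsf X_h^1$, and hence $\mathsf Y_H^2=2^H\mathsf X_0^1$ in every stage.

**Step 3: Linking consecutive stages.** For $j\le J-2$, take the block with ends $c_{j+1}$ and $c_{j+1}+1$. Its first end is the right node of $\mathsf Y_H$ in stage $j$. Its second end is the left node of $\mathsf X_0$ in stage $j+1$. Left nodes are odd and right nodes are even, and their ranges then show that the first end is unused in stage $j+1$ and the second is unused in stage $j$.

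Since $L\ge5$, this block is inner to all existing windows with index in $[12j,12j+24]$. The separator between the two stages vanishes at both of its ends. By (EC.2), the other separators confine the minimum partial sum to the range of these two stages, as in Step 2.

In that range the only nonzero differences are $2^{H(j+1)}$ and then $-2^{H(j+1)}$. The resulting tie equation equates $\mathsf Y_H^2$ of stage $j$ with $\mathsf X_0^1$ of stage $j+1$. Chaining the $J$ stages gives the ratio $2^{HJ}$. □

### EC.3.4. Proof of Theorem 3

*Lower bound.* Suppose first that $K\le81$. If $n-K\le3$, the claimed bound is negative and there is nothing to prove. Otherwise Lemma 2 and Proposition 3 give
$$\log_2\kappa(n,K)\ge\frac{n-K-3}{6}-1\ge\frac{K(n-K)}{486}-\frac32.$$
If $K\ge82$, then $H\ge(K-41)/12\ge K/24$ and $J\ge(n-K)/12$ in Proposition 4. Lemma 2 gives $\log_2\kappa(n,K)\ge K(n-K)/288-1$.

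*Upper bound.* Let $D=m(K-1)$ be the number of rows. Cut the orthant $y\ge0$ by all hyperplanes of the form (7). On each resulting cone every $\phi_B$ is linear, so (5) is linear in $y$ for fixed $(t,p)$. It therefore suffices to impose (5) for one generator of each extreme ray of each cone.

Use the unimodular coordinates $Y_{av}=\sum_{a'\le a}y_{a'v}$, where the sum runs over rows. In these coordinates, each equation $y_{av}=0$ and each equation (7) has at most four nonzero coefficients, all $\pm1$. An extreme ray is determined by $D-1$ independent equations of this kind. By Cramer's rule and Hadamard's inequality, it has an integer generator with $Y_{av}\le2^{D-1}$ in every row. Thus $\sum_ay_{av}\le2^{D-1}$ at every node $v$.

For this generator, the positive parts in (5) that involve a block $B$ have total weight at most
$$\sum_ay_{a,B^-}+\sum_ay_{a,B^+}\le2^D.$$
The coefficient of $t_B$ on the right-hand side lies between $0$ and $2^{D-1}$. All net coefficients are therefore integers of absolute value at most $2^D=2^{(K-1)(n-K+1)}$. □
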